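# Mixed Bregman Seeding with a Single Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock, Luosto and Kivinen extended the logarithmic approximation guarantee of $k$-means++ to mixed Bregman divergences. We give a short, self-contained proof of their theorem, with the same constant and in the same generality. Within one cluster, a seed's sampling weight is bounded by a maximum, and the cost it leaves by the matching minimum, so it suffices to multiply the two bounds. Across clusters, we exhibit one function of the current seeds that does not increase in expectation, and whose initial value is the guarantee. This replaces both the double induction behind the original proof and the round-by-round accounting of its later simplification.

## 1 Introduction

A centroid-based clustering algorithm summarizes a data set by $k$ representatives, and is judged by its *potential*, the total distortion between the points and their representatives. Lloyd's algorithm [Llo82] and its extension to Bregman divergences [BMDG05] improve this potential only locally, so much depends on the initial representatives, or *seeds*. Arthur and Vassilvitskii [AV07] draw each new seed with probability proportional to its current cost. For the squared Euclidean distance, they prove that the expected potential is then within a factor $8(2+\ln k)$ of optimal.

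Our subject is the generalization of this guarantee to mixed Bregman divergences by Nock, Luosto and Kivinen [NLK08, Theorem 2]. Their proof uses three lemmas to treat a single cluster. A fourth lemma combines the clusters, and for its proof they refer to the double induction of [AV07]. The simplest earlier proof we know is obtained by replacing that induction with the argument of Dasgupta [Das13]. We shorten both halves of this combined proof.

The first contribution concerns a single cluster. Consider two numbers: the current cost of the cluster, and the cost of serving it from a candidate seed alone. The larger one controls the probability of drawing the candidate, and the smaller one bounds the cost after the draw. Multiplying compares biased and uniform seeding point by point. The cost of uniform seeding is a covariance, which we compute without convex duality.

The second contribution concerns the combination of clusters. The classical proofs obtain a harmonic number by counting rounds. We index it by the number of clusters that have no seed yet. The expected loss from seeding a cluster twice then cancels against the expected drop of the harmonic number, and the analysis reduces to checking one draw.

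Several ingredients come from earlier work. The distinction between covered and uncovered clusters, and the averaging of a triangle inequality over a cluster, are from [AV07]. Charging each wasted draw the mean cost of an uncovered cluster is implicit there and explicit in [Das13]; see also [GÖRT23, Section 2.1]. Reserving a budget for each uncovered cluster follows [AV07] and Makarychev, Reddy and Shan [MRS20]. Comparing a Bregman divergence with a squared norm follows Ackermann *et al.* [ABS08, AB09]. A cancellation like ours is used by Reddy [Red26, Section 2.1] to pay for the repair of a badly seeded cluster. Sharper constants are known for powers of Euclidean or metric distances [MRS20, KN26, Red26], through longer proofs that build on Dasgupta's charging scheme.

Section 2 fixes notation, and Section 3 contains the entire proof. Section 4 compares it with earlier proofs and clarifies the statement of the theorem. Section 5 concludes.

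## 2 Definitions

**Divergences.** Let $\psi$ be strictly convex and twice differentiable on an open convex set $\mathbb X\subseteq\mathbb R^d$, and let $0\le\alpha\le1$. The *Bregman divergence* and the *mixed Bregman divergence* are

$$\Delta_\psi(x\|y)\doteq\psi(x)-\psi(y)-\langle x-y,\nabla\psi(y)\rangle,$$

$$\triangle_{\psi,\alpha}(c^\star\|x\|c)\doteq(1-\alpha)\Delta_\psi(c^\star\|x)+\alpha\Delta_\psi(x\|c).$$

The data form a finite set $\mathcal S\subset\mathbb X$ with convex hull $\mathrm{co}(\mathcal S)$. The parameter $\rho_\psi$ of [NLK08] is the least number $\rho_\psi\ge1$ such that

$$v^\top\nabla^2\psi(s)\,v\le\rho_\psi^2\;v^\top\nabla^2\psi(t)\,v\tag{1}$$

whenever $s,t\in\mathrm{co}(\mathcal S)$ and $v$ is a difference of two points of $\mathrm{co}(\mathcal S)$. We assume it is finite, since the guarantee is otherwise vacuous.

**Clustering.** Let $1\le k\le|\mathcal S|$. The *potential* $\psi_\alpha$ of $k$ pairs of centroids $(c,c^\star)$ is the sum over $x\in\mathcal S$ of the smallest value of $\triangle_{\psi,\alpha}(c^\star\|x\|c)$. Fix an optimal partition of $\mathcal S$ into $k$ nonempty parts. The word *cluster* always refers to one of these parts. As in [NLK08], the two centroids of a cluster $\mathcal A$ are given by

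$$c_{\mathcal A}=\frac1{|\mathcal A|}\sum_{x\in\mathcal A}x,\qquad \nabla\psi(c^\star_{\mathcal A})=\frac1{|\mathcal A|}\sum_{x\in\mathcal A}\nabla\psi(x).\tag{2}$$

The optimal potential of $\mathcal A$ and its dual are

$$\psi_{\mathrm{opt},\alpha}(\mathcal A)\doteq\sum_{x\in\mathcal A}\big(\alpha\Delta_\psi(x\|c_{\mathcal A})+(1-\alpha)\Delta_\psi(c^\star_{\mathcal A}\|x)\big),$$

$$\psi^\star_{\mathrm{opt},\alpha}(\mathcal A)\doteq\sum_{x\in\mathcal A}\big(\alpha\Delta_\psi(c_{\mathcal A}\|x)+(1-\alpha)\Delta_\psi(x\|c^\star_{\mathcal A})\big).$$

Their average is denoted by $\tilde\psi_{\mathrm{opt},\alpha}(\mathcal A)$. When the argument $\mathcal A$ is omitted, these quantities are summed over all clusters.

**Seeds.** A seed $y\in\mathcal S$ stands for the pair $(y,y)$. It serves a point $x$ and a cluster $\mathcal A$ at the respective costs

$$\delta(x,y)\doteq\triangle_{\psi,\alpha}(y\|x\|y),\qquad\psi_\alpha(\mathcal A,y)\doteq\sum_{x\in\mathcal A}\delta(x,y).$$

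Given a set $\mathcal C$ of seeds, the *cost* of $x$ is $D(x)\doteq\min_{c\in\mathcal C}\delta(x,c)$. When $\mathcal C$ is empty, we let $D$ be a constant larger than every value of $\delta$ on $\mathcal S^2$. In both cases, adding the seed $y$ changes $D$ into $D^y\doteq\min\{D,\delta(\cdot,y)\}$. We write $D(\mathcal A)\doteq\sum_{x\in\mathcal A}D(x)$, and likewise for $D^y$.

## 3 Mixed Bregman Seeding

Algorithm 1 is the seeding of [NLK08]. Our convention for the empty set makes its first draw uniform. While $|\mathcal C|<k$, some point is not a seed, so $D(\mathcal S)>0$ by strict convexity. The potential $\psi_\alpha$ of the output is the final value of $D(\mathcal S)$.

> **Algorithm 1.** MBS$(\mathcal S,k,\alpha,\psi)$
>
> Start with $\mathcal C=\emptyset$.
>
> **Repeat** $k$ times: draw $y\in\mathcal S$ with probability $D(y)/D(\mathcal S)$ and add it to $\mathcal C$.
>
> **Output** the pairs $(y,y)$ for $y\in\mathcal C$.

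### 3.1 Seeding One Cluster

We begin with the cost of a uniformly chosen seed.

**Lemma 1.** *Every cluster $\mathcal A$ satisfies*

$$\frac1{|\mathcal A|}\sum_{y\in\mathcal A}\psi_\alpha(\mathcal A,y)=2\tilde\psi_{\mathrm{opt},\alpha}(\mathcal A).$$

*Proof.* Let $J(x,y)\doteq\Delta_\psi(x\|y)+\Delta_\psi(y\|x)=\langle x-y,\nabla\psi(x)-\nabla\psi(y)\rangle$. With all sums taken over $\mathcal A$, the two sides are

$$\frac1{2|\mathcal A|}\sum_{x,y}J(x,y)\qquad\text{and}\qquad\alpha\sum_xJ(x,c_{\mathcal A})+(1-\alpha)\sum_xJ(x,c^\star_{\mathcal A}).$$

By (2), the left side and each of the two sums on the right expand to $\sum_x\langle x,\nabla\psi(x)\rangle-|\mathcal A|\langle c_{\mathcal A},\nabla\psi(c^\star_{\mathcal A})\rangle$. □

A biased seed loses at most a further factor $4\rho_\psi^2$.

**Lemma 2.** *For every set of seeds, possibly empty, and every cluster $\mathcal A$ with $D(\mathcal A)>0$,*

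$$\sum_{y\in\mathcal A}\frac{D(y)}{D(\mathcal A)}\,D^y(\mathcal A)\le8\rho_\psi^2\,\tilde\psi_{\mathrm{opt},\alpha}(\mathcal A).$$

*Proof.* Let $q(v)\doteq\frac12\sup_{s\in\mathrm{co}(\mathcal S)}v^\top\nabla^2\psi(s)\,v$. As a supremum of positive semidefinite forms, $q$ is even and satisfies $q(v-v')\le2q(v)+2q(v')$.

For $x,y\in\mathcal S$, Taylor's theorem gives $\Delta_\psi(x\|y)=\frac12(x-y)^\top\nabla^2\psi(s)(x-y)$ for some $s$ between $x$ and $y$. Applying this in both directions and using (1), we get $\delta(x,y)\le q(x-y)\le\rho_\psi^2\,\delta(x,y)$. Hence, if $c$ is a seed attaining $D(x)$,

$$D(y)\le q(y-c)\le2q(x-c)+2q(x-y)\le2\rho_\psi^2\big(D(x)+\delta(x,y)\big).$$

The resulting bound on $D(y)$ also holds when there are no seeds, since $D$ is then constant. Averaging it over $x\in\mathcal A$ gives the first inequality below, and the definition of $D^y$ gives the second:

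$$D(y)\le\frac{4\rho_\psi^2}{|\mathcal A|}\max\{D(\mathcal A),\psi_\alpha(\mathcal A,y)\},\qquad D^y(\mathcal A)\le\min\{D(\mathcal A),\psi_\alpha(\mathcal A,y)\}.$$

Their product is

$$D(y)\,D^y(\mathcal A)\le\frac{4\rho_\psi^2}{|\mathcal A|}\,D(\mathcal A)\,\psi_\alpha(\mathcal A,y).\tag{3}$$

Sum over $y\in\mathcal A$ and apply Lemma 1. □

### 3.2 Seeding All Clusters

A cluster is *covered* if it contains a seed. A draw is *useful* if it falls in an uncovered cluster, and *wasted* otherwise. For the current set of seeds, let $w$ be the number of wasted draws so far, $u$ the number of uncovered clusters, and $m$ their mean cost (with $m=0$ if $u=0$). Write $H_u\doteq\sum_{i=1}^u1/i$, and define

$$R\doteq\sum_{\mathcal A\text{ covered}}D(\mathcal A)+\sum_{\mathcal A\text{ uncovered}}8\rho_\psi^2\,\tilde\psi_{\mathrm{opt},\alpha}(\mathcal A),\qquad\Phi\doteq wm+(1+H_u)R.$$

**Lemma 3.** *Given any set of fewer than $k$ seeds, the next draw does not increase $\Phi$ in expectation.*

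*Proof.* Here $u\ge1$ and $m>0$. We first check that, conditionally on either kind of draw, neither $R$ nor $m$ increases in expectation. For a wasted draw this is clear, because no cluster changes status and no cost increases.

A useful draw selects an uncovered cluster $\mathcal A$ with probability $D(\mathcal A)/(um)$, and then $y\in\mathcal A$ with probability $D(y)/D(\mathcal A)$. The term of $\mathcal A$ in $R$ becomes $D^y(\mathcal A)$ and no other term grows, so Lemma 2 gives the claim for $R$. By Cauchy–Schwarz, the selected cluster has expected cost $\sum_{\mathcal A\text{ uncovered}}D(\mathcal A)^2/(um)\ge m$ before the draw. The other $u-1$ uncovered clusters are thus left with expected total cost at most $(u-1)m$. This gives the claim for $m$, which becomes $0$ if $u=1$.

It remains to account for $w$ and $u$. A wasted draw has probability at most $R/D(\mathcal S)$; it keeps $u$ and raises $w$ by one. A useful draw has probability $um/D(\mathcal S)$; it keeps $w$ and lowers $H_u$ by $1/u$. The expected change of $\Phi$ is therefore at most

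$$\frac{R}{D(\mathcal S)}\cdot m-\frac{um}{D(\mathcal S)}\cdot\frac Ru=0.\tag{4}$$

□

The guarantee follows by evaluating $\Phi$ at the two ends of the run.

**Theorem 1** ([NLK08, Theorem 2]). *The output of Algorithm 1 satisfies*

$$\mathbf E[\psi_\alpha]\le8\rho_\psi^2\,(2+\ln k)\,\tilde\psi_{\mathrm{opt},\alpha}.$$

*Proof.* Initially $\Phi=8\rho_\psi^2(1+H_k)\tilde\psi_{\mathrm{opt},\alpha}$, and $H_k\le1+\ln k$. At the end, exactly $k-u$ of the $k$ draws have been useful, so $w=u$. Then $wm$ is the total cost of the uncovered clusters, and $R$ is at least that of the covered ones. Hence $\psi_\alpha\le\Phi$ at the end, and Lemma 3 completes the proof. □

## 4 Discussion

The invariant has a coupon-collector interpretation. Imagine that every uncovered cluster has cost $m$ and that the covered clusters always have total cost $R$. Covering all clusters would then waste $\sum_{i=1}^uR/(im)=H_uR/m$ further draws on average. So $\Phi$ equals $R$ plus a price $m$ for each wasted draw, past or expected.

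This price is Dasgupta's, and we do not claim a new explanation of the logarithm. The gain is in how much has to be proved. Table 1 compares Section 3 with the proof assembled from Lemmas 1–3 of [NLK08] and the argument of [Das13]. Its last three rows apply to ordinary $k$-means++ as well.

**Table 1.** The steps of the two proofs.

| Step | [NLK08] with [Das13] | Section 3 |
|---|---|---|
| Uniform seed | Two centroid decompositions, one through the convex conjugate | Expansion of an inner product |
| Triangle inequality | Three-point identity, expansions of the divergence and of the gradient, Cauchy–Schwarz, AM–GM | One Taylor expansion and $q(v-v')\le2q(v)+2q(v')$ |
| Biased seed | A double sum, split in two and bounded separately | The pointwise product (3) |
| First draw | A separate case | Treated like every other draw |
| All clusters | A bound on the covered cost at every round, a round-dependent bound on the growth of $wm$, and a sum over rounds | The cancellation (4) |

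The statement of the theorem also deserves a comment. In [NLK08], $\tilde\psi_{\mathrm{opt},\alpha}$ is defined and used as the average of the optimal potential and its dual, exactly as here. The wording of their Theorem 2, however, describes it as the optimal potential itself. The two agree for Mahalanobis divergences. In general the average must be meant, because the other reading is false.

**Lemma 4.** *The ratio $\mathbf E[\psi_\alpha]/\psi_{\mathrm{opt},\alpha}$ is unbounded, even for $k=1$, $\alpha=0$ and $\rho_\psi=1$.*

*Proof.* For $\varepsilon>0$, take the strictly convex function $\psi(x_1,x_2)=x_1^2/x_2-\varepsilon\ln x_2$ on $\mathbb R\times(0,\infty)$, and let $\mathcal S=\{(-1,1),(1,1)\}$. On $\mathrm{co}(\mathcal S)$ we have $\psi=x_1^2$, so $\rho_\psi=1$ and either seed yields potential $4$. The gradients at the data points are $(\pm2,-1-\varepsilon)$, so $c^\star_{\mathcal S}=(0,\varepsilon/(1+\varepsilon))$. Substituting gives $\psi_{\mathrm{opt},0}=2\varepsilon\ln(1+1/\varepsilon)$, which tends to $0$ with $\varepsilon$. □

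## 5 Conclusions and Open Problems

The guarantee for mixed Bregman seeding follows from a covariance identity, a pointwise product and one invariant. Optimality of the partition is never used, so the bound holds against every partition into $k$ clusters for which the centroids (2) exist.

The divergence enters Lemma 3 only through the constant of Lemma 2, and any improvement of that constant passes directly to the theorem. We have not addressed the best dependence on $\rho_\psi$, a question raised in [NLK08]. It would also be interesting to know whether the sharper Euclidean constants of [KN26, Red26] have Bregman analogues with comparably short proofs.

## References

[AB09] Ackermann, M.R., Blömer, J.: Coresets and approximate clustering for Bregman divergences. In: Proc. of the 20th ACM-SIAM Symposium on Discrete Algorithms (2009)

[ABS08] Ackermann, M.R., Blömer, J., Sohler, C.: Clustering for metric and non-metric distance measures. In: Proc. of the 19th ACM-SIAM Symposium on Discrete Algorithms, pp. 799–808 (2008)

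[AV07] Arthur, D., Vassilvitskii, S.: k-means++: the advantages of careful seeding. In: Proc. of the 18th ACM-SIAM Symposium on Discrete Algorithms, pp. 1027–1035 (2007)

[BMDG05] Banerjee, A., Merugu, S., Dhillon, I., Ghosh, J.: Clustering with Bregman divergences. Journal of Machine Learning Research 6, 1705–1749 (2005)

[Das13] Dasgupta, S.: Lecture 3: Algorithms for k-means clustering. Lecture notes, University of California, San Diego (2013)

[GÖRT23] Grunau, C., Özüdoğru, A.A., Rozhoň, V., Tětek, J.: A nearly tight analysis of greedy k-means++. In: Proc. of the 34th ACM-SIAM Symposium on Discrete Algorithms (2023). arXiv:2207.07949

[KN26] Kaplan, H., Naori, D.: Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544 (2026)

[Llo82] Lloyd, S.: Least squares quantization in PCM. IEEE Trans. on Information Theory 28, 129–136 (1982)

[MRS20] Makarychev, K., Reddy, A., Shan, L.: Improved guarantees for k-means++ and k-means++ parallel. In: Advances in Neural Information Processing Systems 33, pp. 16142–16152 (2020)

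[NLK08] Nock, R., Luosto, P., Kivinen, J.: Mixed Bregman clustering with approximation guarantees. In: ECML PKDD 2008, Part II. LNAI, vol. 5212, pp. 154–169. Springer (2008)

[Red26] Reddy, A.: The exact approximation ratio of k-means++. arXiv:2611.14573 (2026)
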